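# On the limits of the multiplicity parameters for single-move labeled token routing on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rearranging atoms of several species in optical traps leads to Single-Move Labeled Token Routing, in which every token must reach a compatible target in one move along an unoccupied path. Bousquet, El Sabeh, Mouawad, and Nishimura studied this problem on trees through three measures of congestion, called multiplicities. We show how far their bounds can be improved.

Let $\beta$ be the optimal exponent $\gamma$, in the sense of an infimum, for solving SAT in time $2^{\gamma w}$ times a polynomial, given a branch decomposition of width $w$. On trees of maximum degree three we prove the following, with no complexity assumption. For candidate edge multiplicity $c$, the optimal exponent in $(c!)^{\gamma}|I|^{O(1)}$ equals $\beta$. For solution edge multiplicity $\mu$, the optimal exponent in $f(\mu)|I|^{\gamma\mu+O(1)}$ also equals $\beta$. It drops to exactly $\beta/2$ for colorings, where every source and target has one label, although this case is still W[$t$]-hard for every $t$.

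On trees of candidate vertex multiplicity $c$, time $c!\cdot|I|^{O(1)}$ suffices, and $(c!)^{1-\varepsilon}|I|^{O(1)}$ is impossible under the Primal Pathwidth SETH. Finally, the problem is polynomial-time solvable on trees of candidate edge multiplicity two and NP-complete on stars of candidate edge multiplicity three. The previous hardness result needed multiplicity eight.

## 1 Introduction

A neutral-atom quantum computer is prepared by carrying atoms, one at a time, through empty traps to their final positions. Every move risks losing an atom, and a position may accept only some species. Bousquet, El Sabeh, Mouawad, and Nishimura [1] model this task by Single-Move Labeled Token Routing. Tokens start on the sources of a graph, and label sets determine which sources are compatible with which targets. Each token must reach its own compatible target in a single move along an unoccupied path.

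The problem is hard even on trees, where there are no routes to choose. The authors of [1] therefore measure congestion. The *candidate edge multiplicity* $\mathrm{cm}$ and the *candidate vertex multiplicity* $\mathrm{cvm}$ count the compatible pairs whose paths share an edge or a vertex. The *solution edge multiplicity* counts only the routes of a solution. They give algorithms with parameter dependence $2^{O(\mathrm{cvm}^2)}$ and $2^{O(\Delta\cdot \mathrm{cm}^2)}$, where $\Delta$ is the maximum degree. They also prove NP-completeness for $\mathrm{cm}\le 8$, and W[1]-hardness for a bound $\mu$ on the solution edge multiplicity.

**What an edge can transmit.** The order in which $c$ tokens cross an edge carries about $\log c!$ bits. The labels of $\mu$ crossing tokens carry up to about $\mu\log|I|$ bits. If every source and target has one label, however, then a label that is not forced to cross an edge crosses it at least twice or not at all, which halves this amount. We show that on trees of maximum degree three these estimates are asymptotically exact. Routing can simulate an arbitrary formula with that many variables across each cut, and it can be simulated by one.

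Section 2 reviews earlier work, and Section 3 states our results. Section 4 contains definitions and tools. Sections 5 and 6 prove the lower and upper bounds, and Section 7 lists open problems.

## 2 Related work

Călinescu, Dumitrescu, and Pach [2] studied moves along unoccupied paths for interchangeable tokens. The results of Geft [3] give NP-hardness with two colors on subdivided stars and on trees of maximum degree three. For robots that advance edge by edge along prescribed paths, Abrahamsen, Geft, Halperin, and Ugav [4] found a sharp threshold in the number of paths through a vertex.

The closest work is [1]. It leaves open whether its W[1]-hardness holds for colorings, whether its hardness results on trees hold for boundedly many labels, and whether some graph class separates colorings from arbitrary labelings. We answer these three questions.

Lower bounds of the form $2^{\Omega(w\log w)}$ were developed by Lokshtanov, Marx, and Saurabh [5]. Bonamy et al. [6] proved one for Directed Feedback Vertex Set, and Byun and Matsubayashi [7] obtained the leading constant for directed disjoint paths. These bounds assume the Exponential Time Hypothesis or its strong form, and recent preprints report that both are false (see [8, 9]). We use neither. Following Iwata and Yoshida [10] and Lampis [11], we compare our problem directly with SAT of bounded width. Branch decompositions of formulas were studied by Alekhnovich and Razborov [12].

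Several ingredients are borrowed.

- A value is represented by the position of one element among reference elements in [6].
- Disjunctions of precedence constraints appear in Papadimitriou's polygraphs [13], and tokens enforce precedences in [1, 3].
- Our gates develop the sealing tokens of [1].
- The translation of small-memory computations into formulas follows [10].
- Lemma 6 is the construction of Ruzsa and Szemerédi [14], whose use for equality testing is known from communication complexity [15].

## 3 Our contributions

Let $\beta$ be the infimum of all $\gamma\ge0$ such that SAT can be solved in time $2^{\gamma w}|\varphi|^{O(1)}$ when the formula $\varphi$ comes with a branch decomposition of width $w$. Define $\alpha$ in the same way for path decompositions. Then $\alpha\le1$ and $\alpha\le\beta\le\omega/2$, where $\omega$ is the matrix multiplication exponent (Section 4.2).

The *Primal Pathwidth SETH* [11] asserts that 3-SAT has no $(2-\varepsilon)^w|\varphi|^{O(1)}$ algorithm for pathwidth $w$, so it implies $\alpha=1$. It is a weaker assumption than the Strong Exponential Time Hypothesis, and we know of no refutation. We use it only to attach numerical values to $\alpha$ and $\beta$.

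A tree is *subcubic* if its maximum degree is at most three. We start with the candidate vertex multiplicity.

**Theorem 1.** *On trees, Single-Move Labeled Token Routing can be solved in time $\mathrm{cvm}(I)!\cdot|I|^{O(1)}$. If it can be solved in time $(\mathrm{cvm}(I)!)^{\gamma}|I|^{O(1)}$, even just for colorings with at most two tokens per color on subcubic trees, then $\gamma\ge\alpha$. In particular, $\gamma\geq 1$ under the Primal Pathwidth SETH.*

Our main results are unconditional equalities for the two edge multiplicities.

**Theorem 2.** *On subcubic trees, the infimum of all $\gamma$ for which the problem can be solved in time $(\mathrm{cm}(I)!)^{\gamma}|I|^{O(1)}$ is $\beta$. The same holds for colorings with at most two tokens per color.*

**Theorem 3.** *On subcubic trees, consider deciding whether there is a solution with solution edge multiplicity at most $\mu$. The infimum of all $\gamma$ for which this can be done in time $f(\mu)|I|^{\gamma\mu+O(1)}$, for some computable $f$, is $\beta$. For colorings it is $\beta/2$.*

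Thus an improvement to any one of these exponents improves all of them, and that of SAT. Under the Primal Pathwidth SETH we have $\beta/2\le\omega/4<1\le\beta$, so colorings have a strictly smaller exponent in Theorem 3. The same constructions answer two questions about the W[1]-hardness result of [1].

**Theorem 4.** *On subcubic trees, the problem of Theorem 3 is W[$t$]-hard for every $t$ when parameterized by $\mu$, even for colorings. It is fixed-parameter tractable when parameterized by $\mu$ together with the number of labels.*

For unbounded degree, we locate the threshold of the candidate edge multiplicity. The hard instances also separate colorings from arbitrary labelings, unless P = NP.

**Theorem 5.** *Single-Move Labeled Token Routing is solvable in polynomial time on trees with $\mathrm{cm}(I)\le2$, and it is NP-complete on stars with $\mathrm{cm}(I)\le3$. For colorings on stars it is solvable in polynomial time.*

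## 4 Preliminaries

We write $[N]=\{1,\dots,N\}$. Logarithms are binary, and all algorithms are deterministic.

### 4.1 Instances, solutions, and multiplicities

An instance $I=(G,S,T,L)$ consists of a tree $G$, sets $S,T\subseteq V(G)$ of *sources* and *targets* with $|S|=|T|$, and a set of labels for every source and every target. A vertex of $S\cap T$ has a label set for each role. Vertices outside $S\cup T$ are *ordinary*. We write $|I|$ for the encoding length and $\lambda\le|I|$ for the number of labels. The instance is a *coloring* if every label set is a singleton, and its labels are then called *colors*.

A pair $(s,t)\in S\times T$ is *compatible* if the two label sets intersect. Its *route* is the $s$-$t$ path, which is trivial if $s=t$. Every source initially holds a token. A *solution* is a perfect matching of compatible pairs, together with an order of these pairs such that no token meets another when they are moved along their routes in this order. By [1, Observation 10] and its proof, an order has this property exactly when the following holds.

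> $(*)$ For distinct matched pairs $q$ and $q'$: if the source of $q$ lies on the route of $q'$, then $q$ precedes $q'$; if the target of $q$ lies on the route of $q'$, then $q$ follows $q'$.

In particular, a vertex matched to itself lies on no other route.

The *solution edge multiplicity* of a solution is the largest number of its routes that use one edge. The numbers $\mathrm{cm}(I)$ and $\mathrm{cvm}(I)$ are the largest numbers of compatible pairs whose routes use one edge and one vertex, respectively.

### 4.2 Formulas of bounded width

A *branch decomposition* of a CNF formula is a subcubic tree whose leaves are the clauses. For an edge $e$, let $\mathrm{mid}(e)$ be the set of variables occurring on both sides of $e$. The width is $\max_e|\mathrm{mid}(e)|$. A *path decomposition* of a formula is a path decomposition of its primal graph. Listing the clauses along a path decomposition of width $w$ gives a branch decomposition of width at most $w+1$, so $\alpha\le\beta$.

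The bound $\beta\le\omega/2$ follows by Dorn's method [16]. Compute bottom-up which assignments of each set $\mathrm{mid}(e)$ extend to the clauses below $e$. At a vertex of degree three, a variable in one of the three sets lies in at least two. Fix the $h$ variables that lie in all three. What remains is a Boolean matrix product in which any two of the three dimensions have product at most $2^{w-h}$. Cutting it into square blocks takes time $O(2^{(w-h)(\omega+\varepsilon)/2})$ for each of the $2^h$ choices.

### 4.3 Networks of programs

A *program* acts on memory bits $y_1,\dots,y_W$. It is a sequence of instructions $(i,j,k,R)$ with $R\subseteq\{0,1\}^3$. Such an instruction overwrites $y_k$ by a nondeterministically chosen $z$ with $(y_i,y_j,z)\in R$, and rejects if there is none. The input and the output occupy designated positions, and the other bits are initially arbitrary.

With a constant number of spare bits, a program can permute its memory, test a clause, or apply a fixed map to constantly many bits. It can also make any of these steps conditional on a flag. By adding instructions that change nothing, we assume that every bit is overwritten at least once.

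A *network* is a subcubic tree in which every edge has a direction and a program. For every vertex and every two edges incident with it, there is a *link*, a bit string of prescribed length. The input of the program of an edge $e$ consists of the links at its tail that involve $e$. Its output consists of the links at its head that involve $e$. The network is *satisfiable* if the links can be assigned so that every program has a run from its input to its output. Its *width* is the largest memory of a program.

A link is seen by two edges, just as a route uses at most two edges at a vertex. A variable of a formula may be needed on all three. The next lemma overcomes this at almost no cost.

**Lemma 6.** *For every $\varepsilon>0$ there are integers $\kappa\le\kappa'\le(1+\varepsilon)\kappa$ and a map that assigns to each $x\in\{0,1\}^{2\kappa}$ three shares $x^{12},x^{13},x^{23}\in\{0,1\}^{\kappa'}$, such that $x^{12}=y^{12}$, $x^{13}=z^{13}$, and $y^{23}=z^{23}$ together imply $x=y=z$.*

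*Proof.* Let $\kappa'=\lfloor(1+\varepsilon)\kappa\rfloor$ and $m=2^{\kappa'-2}$. By Behrend's theorem [17], some $B\subseteq[m]$ of size $m^{1-o(1)}$ contains no nontrivial three-term arithmetic progression. For large $\kappa$ we can therefore inject $\{0,1\}^{2\kappa}$ into $[m]\times B$. Give $(a,s)$ the shares $a$, $a+s$, and $a+2s$.

For $x=(a,s)$, $y=(a',s')$, and $z=(a'',s'')$, the three equations read $a=a'$, $a+s=a''+s''$, and $a'+2s'=a''+2s''$. They give $s+s''=2s'$. Hence $s=s'=s''$, and then $a=a'=a''$. ∎

Taking two of $x,y,z$ equal shows that any two shares determine the string. To *share* a string at a vertex with edges $e_1,e_2,e_3$, pad it and cut it into pieces of $2\kappa$ bits. For each piece $x$, put $x^{ij}$ in the link of $e_i$ and $e_j$. Each of the three programs can convert between a piece and its two shares in place, using $O_\varepsilon(1)$ spare bits, and it rejects two shares that belong to no piece. By Lemma 6, if no program rejects, then all three hold the same string.

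**Lemma 7.** *For fixed $\varepsilon>0$, the following transformations preserve satisfiability and take polynomial time.*

1. *A network of width $W$ yields a formula with a branch decomposition of width $W+O(1)$.*
2. *A formula with a branch decomposition of width $w$ yields a network of width $(1+\varepsilon)w+O_\varepsilon(1)$.*
3. *A formula with a path decomposition of width $w$ yields a network with one edge and width $w+O(1)$.*

*Proof.* (1) Create a variable for every initial memory bit and for the result of every instruction. Identify the two variables that represent the same bit of a link. Express each instruction by at most eight clauses, and attach the clauses of each program as leaves along its edge, in order of execution. Prune the parts of the tree that carry no clause. A cut within a program is crossed only by the variables currently in memory and by the one being created.

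(2) We may assume that all internal vertices have degree three and that there are at least three clauses. At an internal vertex, write each variable that lies in exactly two of the sets $\mathrm{mid}(e)$ in the corresponding link, and share the variables that lie in all three. Direct leaf edges towards the leaves, and the other edges arbitrarily.

The program of $e$ decodes an assignment of $\mathrm{mid}(e)$ from its input and encodes it in its output. If $e$ ends at a leaf, the program instead tests the clause, guessing any variables that occur only there. The edges $e$ with a given variable in $\mathrm{mid}(e)$ form a subtree, and adjacent ones agree on its value. Hence the network is satisfiable exactly when the formula is.

(3) Keep the current bag in memory, guess each variable when it is introduced, and test each clause at a bag containing its variables. ∎

## 5 Hardness under bounded multiplicity

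We first pack the memory of a network into a constant number of variables with large domains. Section 5.2 represents their values by orders of tokens, and Section 5.3 represents them by labels. Section 5.4 treats stars.

### 5.1 Packing bits into variables

A *system* $\Phi$ has variables with domain $[N]$ and constraints $(X,Y,R)$, where $X\ne Y$ and $R\subseteq[N]^2$ lists the allowed pairs of values. It comes with a subcubic tree $H$ such that:

- the constraints are the vertices of $H$ of degree at most two;
- no two vertices of degree three are adjacent;
- for every variable, the smallest subtree containing its constraints, called its *span*, is a path.

The *width* of $\Phi$ is the largest number of spans containing one constraint. Its *size* $\|\Phi\|$ is the sum of $N+|R|$ over all constraints. In the reductions from systems we assume that no $R$ is empty, since otherwise the answer is known.

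**Lemma 8.** *For fixed $p\geq1$, a network of width $W$ and encoding length $m$ can be transformed into an equisatisfiable system of width $p+O(1)$ with $N\le2^{W/p+4}$ and $\|\Phi\|\le Nm^{O(1)}$. This takes time $(Nm)^{O(1)}$. If the network has one edge, then $H$ is a path.*

*Proof.* Divide each memory into registers of $\lceil W/p\rceil+3$ bits. After adding $O(1)$ registers and permuting bits at both ends of each program, we may assume that every link, padded with zeros, occupies registers of its own. As before, we ensure that every bit is overwritten.

Create a variable for the initial content of each register. For an instruction $(i,j,k,R)$, let $X$ be the current variable of the register containing bit $k$. Create a variable $X'$, which replaces $X$ afterwards, and a variable $Y$ representing a triple in $R$. Three constraints state that the coordinates of $Y$ equal bit $i$ and bit $j$ of the current registers and bit $k$ of $X'$. A fourth states that $X$ and $X'$ agree outside bit $k$. Each constraint allows at most $8N$ pairs. Finally, identify the two variables that represent the same register of a link. Satisfying assignments correspond to runs that agree on all links.

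Subdivide each edge of the network by its constraints, in order. Delete the original leaves and suppress the original vertices of degree two. Every variable occurs in one program or in two adjacent programs, so its span is a path. A constraint lies only in the spans of the current register variables, of $X'$, and of $Y$. ∎

In both constructions below, every constraint of $H$ is replaced by a path of ordinary vertices. The resulting tree is the *spine*, and gadgets are attached to distinct vertices of these paths. A *comb* is a path of ordinary vertices with one gadget or leaf attached to each. All the resulting trees are subcubic.

### 5.2 Candidate multiplicities on subcubic trees

We pass through an ordering problem on a set of *events*. A *requirement* is a pair $(A,B)$ of disjoint nonempty sets of events with $|A|+|B|\le3$. A linear order satisfies it if some event of $A$ precedes some event of $B$. We write $u<v$ for $(\{u\},\{v\})$.

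**Observation 9.** *The disjunction "$u<v$ or $u'<v'$" can be expressed using two new events and four requirements.*

*Proof.* Use new events $o,o'$ and the requirements
$$(\{u\},\{v,o\}),\quad(\{u'\},\{v',o'\}),\quad(\{o,o'\},\{u\}),\quad(\{o,o'\},\{u'\}).$$
Suppose that they hold. If $o<o'$, then the third gives $o<u$, and the first gives $u<v$. If $o'<o$, then $u'<v'$ by symmetry.

Conversely, if $u<v$, put $o$ before all old events and $o'$ after them. Otherwise $u'<v'$, and we do the opposite. ∎

Requirements cannot make two events simultaneous, so we cannot simply copy a position from one part of the tree to another. We let copies drift in one direction, and use a code for which any drift is detected.

**The code.** We may assume that $N$ is large. Let $D=\lceil\log N/(\log\log N)^2\rceil$, and let $b$ be the least positive integer with $D^b\ge NbD$. The vectors of $[D]^b$ have at most $bD$ different coordinate sums, so some $N$ of them have the same sum. They can be found by enumeration, since $D^b=N^{1+o(1)}$. Use them as *codewords* for the values in $[N]$. Put
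$$\ell=b+D+1=(1+o(1))\frac{\log N}{\log\log N}.$$

**Construction of the requirements.** A *dial* consists of $\ell$ events $x_1,\dots,x_b,z_0,\dots,z_D$ with the requirements $z_{j-1}<z_j$ for $j\in[D]$. It *shows* $a\in[D]^b$ if $z_{a_i-1}<x_i<z_{a_i}$ for all $i$.

- **Blocks.** Replace each constraint $(X,Y,R)$ of $H$, where $R=\{r_1,\dots,r_h\}$, by a path of $h$ *blocks*. Block $j$ contains a dial for $X$, a dial for $Y$, and an event $y_j$. Block 1 also contains an event $y_0$. Require $y_0<y_h$. Call block $j$ *active* if $y_{j-1}<y_j$.
- **Tests.** Require that, if block $j$ is active, then its dials show the codewords of the two values in $r_j$. This amounts to $4b$ disjunctions of the form "$y_j<y_{j-1}$ or $u<v$". Express them by Observation 9, placing the new events in block $j$.
- **Connections.** The dials of a variable lie along a path. Orient this path. For consecutive dials, the later of which is written with primes, require $x_i<x'_i$ for all $i$ and $z'_j<z_j$ for all $j$.

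**Lemma 10.** *Some linear order satisfies all requirements if and only if $\Phi$ is satisfiable.*

*Proof.* ($\Rightarrow$) Since $y_0<y_h$, every constraint has an active block. Consider two dials of one variable in active blocks. Let the earlier show $a$ and the later, written with primes, show $a'$. By transitivity along the connections,
$$z'_{a_i-1}<z_{a_i-1}<x_i<x'_i<z'_{a'_i}.$$
Hence $a_i\le a'_i$ for every $i$. Codewords have equal sums, so $a=a'$. The active blocks thus agree on a value for every variable, and these values satisfy all constraints.

($\Leftarrow$) Fix a satisfying assignment. For a variable whose value has codeword $a$, list all copies of $z_0$, then all copies of the $x_i$ with $a_i=1$, then all copies of $z_1$, and so on. List the copies of each $x_i$ in the direction of the path, and those of each $z_j$ in the opposite direction. All connections hold, and every dial of the variable shows $a$.

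For a constraint satisfied by the pair $r_j$, use the order $y_{j-1},y_{j-2},\dots,y_0,y_h,y_{h-1},\dots,y_j$. Then $y_0<y_h$, and only block $j$ is active. Concatenate all these lists, and insert the remaining events by Observation 9. ∎

**Construction of the tree.** Each block becomes a path of the spine.

- **Events.** For an event $u$, attach a source $s_u$ and a target $t_u$ to the spine in its block, and give them a color of their own. Attach a comb behind each of them.
- **Requirements.** Give each requirement $(A,B)$ its own color. This color has a source leaf on the comb behind $s_u$ for each $u\in A$, and a target leaf on the comb behind $t_v$ for each $v\in B$. If $|A|=2$, add one *spare* target leaf. If $|B|=2$, add one spare source leaf. Attach a spare leaf to the spine in the block of an event of $A\cup B$.

**Lemma 11.** *A system $\Phi$ of width $p$ can be transformed in polynomial time into an equivalent instance $I$ on a subcubic tree, such that $I$ is a coloring with at most two tokens per color and $\mathrm{cm}(I)\le(p+O(1))\ell$. If $H$ is a path, then also $\mathrm{cvm}(I)\le(p+O(1))\ell$.*

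*Proof.* Given a solution, order the events as their tokens move. The color of a requirement $(A,B)$ has a spare leaf only if it has two tokens, and then it has just one. So one of its tokens moves from behind some $s_u$ with $u\in A$ to behind some $t_v$ with $v\in B$. By $(*)$, this token moves after that of $u$ and before that of $v$. Thus the requirement holds.

Conversely, take an order satisfying all requirements. For each requirement choose $u\in A$ preceding $v\in B$, and match their leaves. Match the remaining leaf, if any, with the spare one. Move the tokens on spare sources first. Then move the event tokens in order, moving the token of each chosen pair $(u,v)$ after that of $u$ and before the next event token. Move the tokens bound for spare targets last. The only non-ordinary internal vertices of a route are the vertices $s_u$ and $t_v$ behind which it starts or ends, so $(*)$ holds. By Lemma 10, $I$ is equivalent to $\Phi$.

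For the multiplicities, consider one block together with everything attached to it. Only $O(\ell)$ colors have a source or target there, and each has at most four compatible pairs. Any other color with a route meeting the block belongs to the requirement $y_0<y_h$ of its constraint or to a connection. Such a color has one compatible pair. Each of the at most $p$ spans containing the constraint contributes at most $\ell$ such connection colors.

Hence every vertex in or attached to a block lies on the routes of at most $(p+O(1))\ell$ compatible pairs. Every edge has such an endpoint. If $H$ is a path, then every vertex is of this kind. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Fix $p$, and apply Lemmas 8 and 11 to a network of width $W$ and length $m$. The multiplicity bound $c=(p+O(1))\ell$ satisfies
$$\log c!\le c\log c\le(p+O(1))(1+o(1))\log N\le(1+O(1/p))W+O_p(1),$$
and $|I|\le2^{O(W/p)}m^{O(1)}$. An algorithm with running time $(c!)^\gamma|I|^{O(1)}$ therefore decides the network in time $2^{(\gamma+O(1/p))W}m^{O(1)}$. The constant in $O(1/p)$ depends only on that algorithm.

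For $\mathrm{cm}$, apply this to the networks of Lemma 7(2). Since $p$ and $\varepsilon$ are arbitrary, $\beta\le\gamma$. For $\mathrm{cvm}$, the one-edge networks of Lemma 7(3) give $\alpha\le\gamma$. ∎

### 5.3 Solution edge multiplicity on subcubic trees

From a system $\Phi$ we build two instances. In the coloring $I_2$, two routes transmit the value of a variable. In $I_1$, one route does.

A *gate* is a vertex that is both a source and a target, with the same color in both roles. A *bay* of a color is an ordinary vertex with two leaves, a source and a target of that color. The bays of a gate are the bays of its color. A *chamber* is a path of one to three gates, attached to the spine at one end and to a comb at the other. The bays of a chamber are attached to its comb. To vacate a gate, one must park its token in a bay, and hence enter another chamber.

**Construction of $I_2$.** Root $H$ at a leaf. The *children* of a constraint are the nearest constraints below it, of which there are at most two. Independently of this, order the constraints of each variable along its span. Unless stated otherwise, every gate has a color of its own. At each constraint $C=(X,Y,R)$, attach the following chambers.

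- **Value chambers.** For $Z\in\{X,Y\}$ and $a\in[N]$, the chamber $V(C,Z,a)$ has one gate. If $C$ has a predecessor $C^-$ among the constraints of $Z$, then this gate has one bay, in $V(C^-,Z,a)$. Otherwise these $N$ gates are the *initial gates* of $Z$. They share one color, whose only bay is attached to the spine at $C$.
- **Pair chambers.** For $(a,b)\in R$, the chamber $P(C,a,b)$ has two gates. One has a bay in $V(C,X,a)$, and the other has a bay in $V(C,Y,b)$.
- **Constraint chamber.** The chamber $K(C)$ has a gate with one bay in every pair chamber of $C$. For each child $C'$, it has a further gate with one bay, in $K(C')$.

Finally, add a *test token* with its own color. Its source is a leaf on the comb of the root's constraint chamber. Its target is a leaf attached to the spine at the root.

**Construction of $I_1$.** Start from $I_2$, give every initial gate its own color, and remove the bays of the initial gates. For every constraint $C$ and each of its variables $Z$, attach two leaves to the spine, using one new label for each.

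- The *filler* is a source at $C$. It is compatible exactly with the gates of the chambers $V(C,Z,\cdot)$.
- The *sink* is a target. If these gates are initial, it lies at $C$ and is compatible exactly with them. Otherwise it lies at $C^-$ and is compatible exactly with the sources in their bays.

Both instances have $O(\|\Phi\|)$ vertices and label sets of size at most two.

**Lemma 12.** *If $\Phi$ is satisfiable and has width $p$, then for $d\in\{1,2\}$ the instance $I_d$ has a solution with solution edge multiplicity at most $dp+O(1)$.*

*Proof.* Select the value chambers and pair chambers that agree with a satisfying assignment, and all constraint chambers. List the selected value chambers of each variable in order along its span. Then list the selected pair chambers, and then the constraint chambers from the leaves to the root. Within a chamber, list the gates starting from the spine. In $I_2$, every listed gate has a bay on the spine or in an earlier selected chamber. Select that bay.

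Match every unlisted gate to itself, and move the token of each unselected bay to the target of that bay. Move the tokens of the listed gates, in order, to their selected bays. Move the test token. Then refill the listed gates in reverse order from the sources of their selected bays. The internal vertices of the two routes of a gate are ordinary vertices or earlier gates, so both routes are unoccupied when used. So is the route of the test token.

Consider a constraint $C$ with everything attached to it. Apart from routes confined to unselected bays or unlisted gates, $O(1)$ routes have an endpoint there. Any other route meeting this part of the tree joins value chambers at consecutive constraints of a variable whose span contains $C$. There are at most two such routes per variable, which gives the bound $2p+O(1)$.

In $I_1$, the token of a listed initial gate goes to its sink. A listed gate of a value chamber is refilled from its filler, and at that point the source token of its bay, if there is one, goes to the sink. These routes again meet only earlier gates internally, and each stays at one constraint. One passing route per variable remains, which gives $p+O(1)$. ∎

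**Lemma 13.** *If $I_1$ or $I_2$ has a solution, then $\Phi$ is satisfiable.*

*Proof.* We find a set $\mathcal O$ of chambers with three properties.

1. It contains the constraint chamber of the root.
2. Every non-initial gate of a chamber in $\mathcal O$ has a bay in a chamber in $\mathcal O$.
3. For each variable, at most one initial gate belongs to a chamber in $\mathcal O$.

For $I_1$, let $\mathcal O$ consist of the chambers in which no gate is matched to itself. The route of the test token gives (1). A non-initial gate that is not matched to itself sends its token to one of its bays. That route passes all gates of the chamber containing the bay, which gives (2). An initial gate that is not matched to itself sends its token to the unique sink available to it, which gives (3).

For $I_2$, consider the moment just before the test token moves. Let $\mathcal O$ consist of the chambers whose gates are all unoccupied at that moment. Property (1) is clear. Every token stands on a source or a target of its own color. The color of the initial gates of a variable has $N+1$ tokens and only two such vertices besides the $N$ gates. At most one of these gates is therefore unoccupied, which gives (3).

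For (2), let $g$ be an unoccupied non-initial gate with $j$ bays. Its color has $j+1$ tokens, so some bay holds two of them. Let $Q$ be the chamber containing this bay. No other vertex of $Q$ has this color. The token on the target of the bay thus came from outside $Q$, so every gate of $Q$ has already been vacated. The token on the source of the bay has yet to leave $Q$, so no gate of $Q$ has been refilled. Hence $Q\in\mathcal O$.

By (1) and (2), $\mathcal O$ contains $K(C)$ for every constraint $C=(X,Y,R)$. It therefore contains $P(C,a,b)$ for some $(a,b)\in R$, and also $V(C,X,a)$ and $V(C,Y,b)$. Following predecessors, it contains the chambers of the initial gates for value $a$ of $X$ and value $b$ of $Y$. By (3), the value obtained for a variable does not depend on $C$. These values satisfy $\Phi$. ∎

*Proof of the lower bounds in Theorems 3 and 4.* Fix $p$, and apply Lemma 8 to a network of width $W$ and length $m$. Then $|I_d|\le2^{W/p}m^{O(1)}$. By Lemmas 12 and 13, the network is satisfiable exactly when $I_d$ has a solution with multiplicity at most $\mu=dp+O(1)$. An algorithm with running time $f(\mu)|I|^{\gamma\mu+O(1)}$ thus decides the network in time $2^{(d\gamma+O(1/p))W}m^{O_p(1)}$. Lemma 7(2) gives $\beta\le d\gamma$. Take $d=1$ in general and $d=2$ for colorings.

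For Theorem 4, we reduce from Chained Multicolored Clique. Its input is a graph whose vertices are divided into a sequence of levels and colored with $k$ colors. One must choose a vertex of each color on each level so that the vertices chosen on any two consecutive levels form a clique. This problem is XNLP-complete, and hence W[$t$]-hard for every $t$, when parameterized by $k$ [18].

Use one variable for each level and color, and list the adjacency constraints level by level along a path. This is a system of width at most $2k$. Its instance $I_2$, with $\mu=4k+O(1)$, is computed in polynomial time. ∎

### 5.4 Candidate edge multiplicity three on stars

*Proof of the hardness in Theorem 5.* Hamiltonian Cycle is NP-complete on loopless digraphs in which the indegree and outdegree of each vertex sum to three [19]. Given such a digraph, fix a vertex $r$ and build a star with an ordinary center. Represent $r$ by a source leaf and a separate target leaf. Represent every other vertex by one leaf that is both a source and a target. Each arc $uv$ gives a label carried only by the source of $u$ and the target of $v$. Then $\mathrm{cm}(I)\le3$.

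Perfect matchings of compatible pairs correspond to covers of the digraph by disjoint cycles. Condition $(*)$ says precisely that, for each $v\ne r$, the token leaving $v$ moves before the token arriving at $v$. This is impossible on a cycle avoiding $r$. On a Hamiltonian cycle, it is achieved by processing the arcs backwards, starting with the arc into $r$. Thus the instance is solvable exactly when the digraph is Hamiltonian. Membership in NP is clear. ∎

Every solution of these instances has solution edge multiplicity at most two. So, unless P = NP, the upper bound for arbitrary labelings in Theorem 3 fails without a degree bound.

## 6 Matching positive results

### 6.1 Local plans

A *passage* at a vertex $v$ consists of a label, an *entry*, and an *exit*. The entry and the exit are each either an edge at $v$ or $v$ itself, and they differ unless both are $v$. A *plan* at $v$ is a sequence of passages satisfying two conditions.

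- If $v\in S$, then the first passage, and no other, has entry $v$, and its label belongs to the source $v$. If $v\notin S$, then no passage has entry $v$.
- If $v\in T$, then the last passage, and no other, has exit $v$, and its label belongs to the target $v$. If $v\notin T$, then no passage has exit $v$.

The *trace* of a plan on an edge $e$ lists the label and direction of each passage using $e$, in order. A family with one plan per vertex is *consistent* if the plans at the two ends of every edge have the same trace on it.

**Lemma 14.** *Every solution, with a common label chosen for each matched pair, induces a consistent family of plans. Every consistent family arises in this way.*

*Proof.* Listing the routes through each vertex in order gives a consistent family, by $(*)$.

Conversely, for every edge $e$ and every $i$, join the $i$th passage using $e$ at one end to the $i$th at the other. This chains the passages into walks that never turn back along an edge. In a tree such walks are paths. Each runs from a source to a target and carries a label of both, so the paths form a perfect matching of compatible pairs.

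Each plan linearly orders the routes through its vertex. Process the vertices so that the processed set stays connected, maintaining a linear order that extends all processed plans. The routes through a new vertex that are already ordered are exactly those using the edge to its processed neighbor. By consistency, the new plan orders them in the same way. Two linear orders that agree on their common elements have a common extension, so the process can continue. The final order satisfies $(*)$. ∎

When working with $\mathrm{cm}$ or $\mathrm{cvm}$, we relabel the instance so that each compatible pair has one label of its own. It then suffices to consider *candidate plans*: plans formed by a sequence of distinct compatible pairs whose routes contain $v$.

*Proof of the upper bound in Theorem 1.* Root the tree. For each edge, compute bottom-up the set of traces that extend to a consistent family of candidate plans below it, and store this set in a trie. At a vertex, enumerate the candidate plans and keep those whose traces on all child edges are stored. With $c=\mathrm{cvm}(I)$, there are at most $\sum_{j=0}^c c!/j!\le3\cdot c!$ such plans. By Lemma 14, the instance is solvable exactly when some plan is kept at the root. ∎

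### 6.2 From subcubic trees to networks

Attach ordinary leaves so that every original vertex has degree three. Subdivide every original edge once, and direct all edges away from the original vertices. This is the tree of our network.

The three links at an original vertex $v$ will describe a plan at $v$. Each begins with a copy of a *header*, and a program rejects unless the two copies that it sees are equal and valid. Each program converts its two links into a *code* that determines the trace on its edge. The link at a subdividing vertex is this code, so the traces from the two ends must agree. On an edge to an added leaf, the program checks that the trace is empty.

By Lemma 14, two properties suffice for correctness. First, if the three programs at $v$ accept, then their codes describe the traces of one plan. Second, a solution gives values of the links for which the two codes of each edge coincide.

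**Lemma 15.** *An instance on a subcubic tree with $\mathrm{cm}(I)\le c$, where $2\le c\le|I|^2$, can be transformed in polynomial time into an equivalent network of width $c\log c+O(c)$.*

*Proof.* At most $3c+1$ compatible pairs have routes containing $v$. The header uses $O(\log c)$ bits to name the pair starting at $v$, if $v\in S$, and the pair ending at $v$, if $v\in T$. If either is $(v,v)$, then both must be. The link of two edges holds a *rank* in $\{0,\dots,3c\}$ for every compatible pair using both. Rank $0$ means that the pair is absent.

A program rejects if it sees two equal nonzero ranks. It also rejects if it sees a nonzero rank while the header names $(v,v)$. Any two routes with $v$ as an internal vertex share an edge at $v$, so all nonzero ranks at $v$ are distinct. Accepted links therefore describe a candidate plan: the starting pair, the ranked pairs by increasing rank, and the ending pair. Every candidate plan has such a description.

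The code gives, for each of the at most $c$ pairs using the edge, its position in the trace, or $0$ if it is absent. It depends only on the trace. The program computes it in place. It scans the possible ranks in increasing order, overwrites each rank found by the value of a counter, and marks that pair as finished. The pairs named in the header are placed first and last. This takes $c\log c+O(c)$ bits and polynomially many instructions. ∎

The solution edge multiplicity presents an extra difficulty. The number of routes between two given edges at $v$ depends on the solution, whereas the lengths of the links are fixed in advance. Sharing lets us balance the three links.

**Lemma 16.** *Fix $\varepsilon>0$. Let $r=\lfloor\mu/2\rfloor$ for colorings and $r=\mu$ otherwise. On subcubic trees, the existence of a solution with solution edge multiplicity at most $\mu$ reduces, in time $g(\mu)|I|^{O(1)}$, to the satisfiability of a network of width*
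$$(1+\varepsilon)\,r\log\lambda+O(\log\lambda)+g(\mu),$$
*where $g$ is computable.*

*Proof.* For a coloring, we may assume that each color has equally many sources and targets. Let $U_e$ be the set of colors with unequal numbers of sources and targets on a side of $e$. Each of them must cross $e$, so we reject if $|U_e|>\mu$. Every other color crosses $e$ equally often in both directions. Hence at most $r$ colors outside $U_e$ cross $e$ in a solution of the required kind. For other instances, put $U_e=\emptyset$.

Represent labels by strings of $b=\log\lambda+O_\varepsilon(1)$ bits, where $b$ is a multiple of the number $2\kappa$ from Lemma 6. Unused strings count as labels that no source or target carries.

**Patterns.** Take a plan at $v$ whose traces have length at most $\mu$. Partition its passages into classes, each with a single label, and erase the labels of some classes, called *free*. A class is *listed on* an edge $e$ if it uses $e$ and either is free or has a label outside $U_e$. The result is a *pattern* if:

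- no free class contains a passage with entry or exit $v$;
- every non-free class contains such a passage or has its label in $U_e$ for some edge $e$ at $v$;
- at most $r$ classes are listed on each edge.

The number of patterns at $v$ is at most $\lambda^2$ times a function of $\mu$. The header names one. Any choice of labels for its free classes gives a plan with traces of length at most $\mu$.

**Links.** A free class uses two or three edges. Let $a_{ij}$ count those using exactly $e_i$ and $e_j$, and let $h$ count those using all three. For the given pattern, number the edges so that $a_{12}\ge a_{13}\ge a_{23}$. Counting the classes listed on $e_1$ gives $a_{12}+a_{13}+h\le r$.

Write the labels of all classes of types 13 and 23, and of $a_{13}$ classes of type 12, directly in the corresponding links. Share the remaining $a_{12}-a_{13}+h$ labels among all three edges. Apart from the header, each link needs at most
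$$a_{13}b+(a_{12}-a_{13}+h)(1+\varepsilon)\frac b2\;\le\;(1+\varepsilon)\frac{rb}2$$
bits. This bound does not depend on the pattern, so we can pad all links to a common length.

**Codes.** The code on $e$ begins with the labels of the classes listed on $e$, in order of first appearance in the trace, padded to $r$ labels. For each entry of the trace it then gives the direction and a pointer into this list or into $U_e$.

The program handles the patterns one after another, acting only on the one named by the header. For that pattern, it decodes all shared labels in place, permutes its memory, and writes constants. Its memory and length obey the stated bounds. By Lemma 6, accepting programs agree on the label of every free class, so their codes describe the traces of one plan.

Finally, consider a solution with multiplicity at most $\mu$. For a coloring, let the classes be the colors. Make a class free unless it has a passage with entry or exit $v$, or its color lies in $U_e$ for an edge $e$ at $v$. The classes listed on $e$ are then exactly the colors outside $U_e$ that cross $e$. For other instances, use singleton classes, and make them free unless they have entry or exit $v$. In both cases we obtain patterns, and each code depends only on the trace. The two codes of each edge therefore coincide. ∎

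*Proof of the upper bounds in Theorems 2, 3, and 4.* By Lemma 7(1), a network of width $W$ can be decided in time $2^{(\beta+\varepsilon)W}$ times a polynomial in its length. Since $\log c!=c\log c-O(c)$, Lemma 15 gives the running time $(c!)^{\beta+2\varepsilon}|I|^{O(1)}$. This completes Theorem 2.

Lemma 16 gives the running time $f(\mu)\,\lambda^{(\beta+\varepsilon)(1+\varepsilon)r}\,|I|^{O(1)}$. As $\lambda\le|I|$ and $\varepsilon$ is arbitrary, this completes Theorem 3. The same bound proves the tractability in Theorem 4. ∎

### 6.3 Polynomial-time cases

*Proof of the algorithmic statements in Theorem 5.*

**Candidate edge multiplicity two.** We compute the sets of traces from the proof of Theorem 1. Each edge has at most five possible traces. It suffices to decide in polynomial time whether a vertex $v$ has a candidate plan whose trace on every incident edge $e$ belongs to a given set $\mathcal W_e$.

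Test the plan consisting of the pair $(v,v)$ separately. For the other plans, try every choice of the nontrivial pairs that start and end at $v$, where these are required. Delete from $\mathcal W_e$ every trace that omits a chosen pair using $e$, contains another pair with endpoint $v$, or has the starting pair other than first or the ending pair other than last.

Form a multigraph on the nontrivial compatible pairs whose routes contain $v$, joining two pairs once for each edge at $v$ that both use. Its maximum degree is two, since $\mathrm{cm}(I)\le2$. A choice of traces declares pairs present or absent, and it orients the edges between present pairs. It comes from a plan exactly when the declarations agree and the orientation is acyclic. Indeed, the starting pair has no incoming arc and the ending pair has no outgoing arc, so a topological order can put them first and last.

The components are paths and cycles, and they can be treated independently. Edges of the tree used by at most one pair impose conditions on that pair alone. Scan each component by dynamic programming. Remember whether its first pair and its current pair are present, whether all edges so far point forwards, and whether all point backwards. This constant amount of information decides both conditions.

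**Colorings on stars.** Suppose first that the center is ordinary. Form a directed multigraph on the colors and one extra vertex $\star$, with the following arcs:

- an arc $a\to b$ for each leaf with source color $a$ and target color $b\ne a$;
- an arc $\star\to b$ for each leaf of $T\setminus S$ with color $b$;
- an arc $a\to\star$ for each leaf of $S\setminus T$ with color $a$.

We claim that the instance is solvable exactly when every vertex has equal indegree and outdegree and all arcs lie in the component of $\star$.

The degree condition says that each color has equally many sources and targets, which is necessary. If a component with an arc avoids $\star$, then all targets of its colors are initially occupied by tokens of its colors. One of these tokens has to make a nontrivial move, but none can be the first to do so.

Conversely, follow an Euler tour from $\star$. Whenever it enters a color by the arc of a leaf $t$ and leaves by the arc of a leaf $s$, move the token from $s$ to $t$. The leaf $t$ was initially empty or was vacated by the preceding move. Leaves with equal source and target colors are matched to themselves. This proves the claim.

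Now let the center be a source or a target. If it is matched to itself, then all pairs are trivial, which is easily tested. Otherwise, by $(*)$, a move out of the center is the first nontrivial move, so it ends in $T\setminus S$. Likewise, a move into the center is the last one and starts in $S\setminus T$. Try all compatible choices of these at most two leaves, delete them, and make the center ordinary. ∎

It remains to answer the question of [1] about boundedly many labels for the candidate edge multiplicity.

**Observation 17.** *On trees, the problem is fixed-parameter tractable when parameterized by $\mathrm{cm}(I)+\lambda$.*

*Proof.* Fix a label, and take the smallest subtree containing all sources and targets that carry it. If this subtree has an edge, consider one of its leaves, which by symmetry is a source with the label. Its routes to all other targets with the label share an edge, so there are at most $\mathrm{cm}(I)+1$ such targets. Thus each label serves at most $\mathrm{cm}(I)+1$ matched pairs, and a solvable instance has at most $\lambda(\mathrm{cm}(I)+1)$ tokens. The problem is fixed-parameter tractable in the number of tokens [1, Theorem 7]. ∎

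## 7 Conclusion and open problems

On subcubic trees, the optimal exponents for both edge multiplicities are determined by one constant, the exponent $\beta$ of SAT on branch decompositions. Restricting to colorings halves the exponent for the solution edge multiplicity and leaves the other unchanged. We have not determined $\beta$ itself. Under the Primal Pathwidth SETH it lies between $1$ and $\omega/2$.

For the candidate vertex multiplicity, our bounds $\alpha$ and $1$ meet only when $\alpha=1$. Is its optimal exponent equal to $\alpha$ unconditionally? Our upper bounds for the edge multiplicities use degree three in an essential way, and the exponents for larger fixed degrees remain open.
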